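# Sum First, Supremum Second: Dynamic Regret under Pointwise Gradient Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-variation bounds for dynamic regret scale with $V_T=\sum_t\sup_x\|\nabla f_t(x)-\nabla f_{t-1}(x)\|^2$, which charges every round at its own worst point. We ask whether the supremum can be moved outside the sum. For the static regret of smooth convex losses, this exchange is known to be free. For dynamic regret, we show that its price is decided by the dimension. Let $W$ bound the exchanged quantity and let $P$ bound the path length of the comparators. On the line, the minimax regret is $\Theta(\sqrt{W(1+P)})$, and the supremum can even be replaced by an average. In every fixed dimension $d\ge2$, it is $\widetilde\Theta((1+P)\sqrt W)$ for long horizons. In unrestricted dimension, it is $\Theta\big(\sqrt{(1+P)\min\{T,\,W+(WP)^{2/3}T^{1/3}\}}\big)$ whenever $P\le T^{1-\gamma}$ for a fixed $\gamma>0$. Thus bounded variation and bounded path length can force regret $T^{1/6}$. Sword++ attains this last rate without modification, up to a $\log\log T$ factor. The first two rates are attained by new algorithms, whose guarantees can be polynomially smaller than the existing gradient-variation and small-loss bounds.

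## 1 Introduction

In online convex optimization, a learner commits to a decision $x_t\in\mathcal X\subseteq\mathbb R^d$ before seeing a convex loss $f_t$. When the environment drifts, the learner is judged by its *dynamic regret*
$$\text{D-Regret}_T=\sum_{t=1}^Tf_t(x_t)-\sum_{t=1}^Tf_t(u_t)$$
against comparators $u_1,\dots,u_T\in\mathcal X$ with path length $P_T=\sum_{t=2}^T\|u_t-u_{t-1}\|$ (Zinkevich, 2003). The worst-case rate is $\sqrt{T(1+P_T)}$ (Zhang et al., 2018). For smooth losses, the Sword++ algorithm of Zhao et al. (2024) improves this to
$$O\Big(\sqrt{(1+P_T+V_T)(1+P_T)}\Big),\qquad V_T=\sum_{t}\sup_{x\in\mathcal X}\|\nabla f_t(x)-\nabla f_{t-1}(x)\|^2. \tag{1}$$

The quantity $V_T$ can be large even though no point of the domain sees much change. For example, a Huber loss with a drifting target changes its gradient in every round, but only near the current target. This suggests the *pointwise gradient variation*
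$$W_T=\sup_{x\in\mathcal X}V_T(x),\qquad V_T(x)=\sum_{t=1}^T\|\nabla f_t(x)-\nabla f_{t-1}(x)\|^2,\qquad f_0\equiv0. \tag{2}$$

This quantity makes one appearance in Zhao et al. (2024). A display in the proof of their Theorem 4 prints the supremum in front of the sum. The misprint is harmless, because the next line returns to $V_T$. Taken literally, however, it would prove (1) with $W_T$ in place of $V_T$. We ask *whether that stronger statement is true, and if not, what the right rate is.*

**Our results.** The table gives the minimax regret under the budgets $W_T\le W$ and $P_T\le P$. The diameter, the Lipschitz constant and the smoothness constant are normalized to one.

| Dimension | Minimax dynamic regret | Range of the lower bound |
|---|---|---|
| $d=1$ | $\Theta\big(\sqrt{W(1+P)}\big)$ | all $1\le W\le T$, $P\le T$ |
| fixed $d\ge2$ | $\widetilde\Theta\big((1+P)\sqrt W\big)$ | $T\ge16WP(P+\sqrt d)^3$ |
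| unrestricted | $\Theta\Big(\sqrt{(1+P)\min\{T,\,W+(WP)^{2/3}T^{1/3}\}}\Big)$ | $P\le T^{1-\gamma}$, any fixed $\gamma>0$ |

The exchange is therefore free on the line. It costs a factor $\sqrt{1+P}$ in the plane, and it brings back a power of $T$ in high dimension. The lower bounds hold for randomized learners that observe each loss in full. Each upper bound has a version that knows neither budget.

**Technical contributions.** The results rest on three constructions.

- On the line, we cut the domain into cells and give each cell its own linear problem. Gradient variation and path length both distribute over the cells.
- In fixed dimension, we build an ensemble with $O(\log T)$ layers, one per spatial resolution. Each layer passes a squared term to its parent, where it pays for the parent's error.
- For the lower bounds, we hide a random slope at the bottom of a convex well. Every new location of the well supplies a fresh variation budget. A hierarchy of wells ensures that each point sees only a few of the relocations.

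**Organization.** Section 2 discusses related work and Section 3 gives the setup. Section 4 presents the upper bounds. Section 5 presents the lower bounds, the minimax rates and two examples. Section 6 contains the proofs, and Section 7 concludes.

## 2 Related Work

### 2.1 Static Regret

Chiang et al. (2012) introduced $V_T$ and proved an $O(\sqrt{1+V_T})$ bound. For prediction with expert advice, Steinhardt and Liang (2014) used a correction term to pay only for the variation of the best expert. For smooth convex losses, Yan et al. (2024) exploited the negative Bregman divergence that arises from linearization. Y. Zhao et al. (2026) developed this into bounds in terms of $V_T(u)$ at the comparator $u$. Since $V_T(u)\le W_T$, their work answers our question for static regret.

### 2.2 Dynamic Regret

Bound (1) is due to Zhao et al. (2020, 2024), and Yu and Zhao (2026) give a simpler route to it. The closest result to ours is that of Y. Zhao et al. (2026). They replace $V_T$ by the variation along the comparator sequence,
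$$V_T(u_{1:T})=\sum_{t=2}^T\|\nabla f_t(u_{t-1})-\nabla f_{t-1}(u_{t-1})\|^2 .$$
A moving comparator collects variation from many places, so this can be much larger than $W_T$. Our Theorem 3 combines their argument with a discretization of the comparator. Theorem 5 shows that the resulting rate is optimal in high dimension, while Theorems 1 and 2 beat it in low dimension. To our knowledge, dynamic regret under a budget on $W_T$ has not been studied before.

### 2.3 More Discussions

Several of our tools have precedents. Splitting a scalar problem into level sets is classical in total-variation denoising (Chambolle, 2005). Algorithmic chaining was developed by Gaillard and Gerchinovitz (2015) and Cesa-Bianchi et al. (2017). Our corrections have the form used by Steinhardt and Liang (2014). Cancellation across layers is the idea of the collaborative online ensemble of Zhao et al. (2024), which Yan et al. (2023) extended to three layers. Local smoothing of a maximum is a standard device in oracle lower bounds (Guzmán and Nemirovski, 2015). The expression $T^{1/3}P^{2/3}$ also governs dynamic regret for exp-concave losses (Baby and Wang, 2021).

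## 3 Problem Setup and Algorithmic Framework

### 3.1 Problem Setup and Assumptions

Throughout, $T\ge16$, $\iota=\ln\ln T$ and $\delta_t=f_t-f_{t-1}$. The norm $\|\cdot\|$ is Euclidean, and $\mathbb B(x,a)$ is the closed ball of radius $a$ around $x$. Losses are convex and differentiable on $\mathbb R^d$ unless stated otherwise.

**Assumption 1.** The domain $\mathcal X$ is compact and convex, contains the origin, and has diameter at most $1$.

**Assumption 2.** Every loss satisfies $\|\nabla f_t\|\le1$ on $\mathcal X$.

**Assumption 3.** Every $\nabla f_t$ is $1$-Lipschitz on $\mathbb R^d$.

Under *one-gradient feedback*, the learner observes only $\nabla f_t(x_t)$. Under *multi-gradient feedback*, it observes the function $\nabla f_t$, and hence $f_t$ up to a constant.

For $1\le W\le T$ and $0\le P\le T$, define
$$\mathcal R_d(T,W,P)=\sup_{\mathcal X\subseteq\mathbb R^d}\ \inf_{\text{learner}}\ \sup_{W_T\le W,\ P_T\le P}\mathbb E[\text{D-Regret}_T],\qquad\mathcal R_\infty=\sup_d\mathcal R_d .$$
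Here Assumptions 1–3 hold. The learner may randomize, knows $(T,W,P)$, and observes all of $f_t$ after round $t$. We also write
$$Q(W,P)=(WP)^{2/3}T^{1/3}.$$
Note that $Q(W,P)\ge P$ whenever $W\ge1$ and $P\le T$.

### 3.2 Optimistic Learners for Linear Losses

We use two published guarantees, specialized to linear losses.

**Lemma 1** (Zhao et al., 2024, Theorem 1 with Appendix A, and Theorem 9). *Let Assumption 1 hold. Let $g_t$ and $M_t$ be vectors of norm at most $1$, where $M_t$ is known before round $t$. Put $A_T=\sum_t\|g_t-M_t\|^2$. The following hold for all comparator sequences.*

*(a) Optimistic gradient descent with step size $\eta>0$ satisfies*
$$\sum_t\langle g_t,x_t-u_t\rangle\le\eta A_T+\frac{1+2P_T}{2\eta}.$$

*(b) Run Sword.optimism with its adaptive learning rate capped at $1/8$, step sizes capped at $\bar\eta\in[1/8,T]$, and correction coefficient $1/(4\bar\eta)$. Then, for an absolute constant $C_0$,*
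$$\sum_t\langle g_t,x_t-u_t\rangle\le C_0\Big(\sqrt{(\iota+P_T)A_T}+\iota+\frac{1+P_T}{\bar\eta}\Big).$$

By Sword++ we mean the algorithm in (b) with $\bar\eta=1/8$, $g_t=\nabla f_t(x_t)$ and $M_t=g_{t-1}$, where $g_0=0$.

## 4 Pointwise-Variation Dynamic Regret

### 4.1 A Gentle Start: The Line

Let $\mathcal X=[0,1]$ and cut it into $T$ equal cells. The average slope of $f_t$ on cell $i$ is
$$g_{t,i}=T\big(f_t(i/T)-f_t((i-1)/T)\big).$$
The algorithm **Slice** runs one linear learner on $[0,1]$ for each cell. Learner $i$ receives the gradient $g_{t,i}$ and the optimism $g_{t-1,i}$. Its output $p_{t,i}$ is a fractional vote for placing the decision to the right of cell $i$. Slice plays
$$x_t=\frac1T\sum_{i=1}^Tp_{t,i}.$$

**Theorem 1.** *Let the losses be convex and $1$-Lipschitz on $[0,1]$, not necessarily differentiable, and put $\overline W_T=\int_0^1V_T(z)\,dz$. With the learners of Lemma 1(b) and $\bar\eta=T$, Slice satisfies, for every comparator sequence,*
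$$\text{D-Regret}_T\le O\Big(\sqrt{(\iota+P_T)\overline W_T}+\iota\Big).$$
*With the learners of Lemma 1(a), its regret is at most $\eta\overline W_T+(1+2P_T)/(2\eta)+1$.*

Derivatives exist almost everywhere, so $\overline W_T$ is well defined. For differentiable losses, $\overline W_T\le W_T$.

### 4.2 Multi-Gradient Feedback: Chain

In higher dimension, we approximate the comparator sequence at all resolutions at once. Fix a parameter $\theta\ge120$ and put
$$J=\lceil\log_2T\rceil,\qquad r_j=2^{-j},\qquad\tau_j=\theta r_j,\qquad H=\ln(2T)+d\ln13 .$$
Let $\mathcal N_j$ be a maximal subset of $\mathcal X$ with pairwise distances greater than $r_j$. Every point of $\mathcal X$ is within $r_j$ of $\mathcal N_j$, and $\mathcal N_0$ is a single point.

**The tree.** A node of depth $j$ is labeled by a sequence $z^j\in\mathcal N_j^T$. The root has the constant label $z^0$. For $j\le J$, a node with label $z^{j-1}$ has one child for each $z^j\in\mathcal N_j^T$ satisfying
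$$\|z^j_t-z^{j-1}_t\|\le6r_j\quad\text{for all }t .$$
A leaf is thus a chain $v=(z^0,\dots,z^J)$. Each internal node $w$ has a prior $\pi(\cdot\mid w)$ on its children. A child whose label has $s$ maximal constant pieces receives mass proportional to $e^{-Hs}$.

**The weights.** Let $\Lambda$ be a real vector indexed by the leaves. Put $\Phi_v(\Lambda)=\Lambda(v)$ at each leaf. At a node $w$ of depth $j-1$ with children $w'$, put
$$\Phi_w(\Lambda)=-\tau_j\ln\sum_{w'}\pi(w'\mid w)e^{-\Phi_{w'}(\Lambda)/\tau_j},\qquad p^\Lambda(w'\mid w)\propto\pi(w'\mid w)e^{-\Phi_{w'}(\Lambda)/\tau_j}.$$
Write $\Phi$ for the potential of the root, and $p^\Lambda$ for the induced distribution on the leaves.

**The update.** In round $t$, the loss, optimism and correction of a leaf $v$ are
$$\ell_t(v)=f_t(z^J_t),\qquad m_t(v)=f_{t-1}(z^J_t),\qquad c_t(v)=\sum_{j=1}^J\frac{2\Delta_{t,j}(v)^2}{\tau_j},$$
where $\Delta_{t,j}(v)=\delta_t(z^j_t)-\delta_t(z^{j-1}_t)$. Let $\Lambda_t=\sum_{s\le t}(\ell_s+c_s)$. The algorithm **Chain** plays
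$$x_t=\sum_vp_t(v)\,z^J_t,\qquad p_t=p^{\Lambda_{t-1}+m_t}.$$

**Theorem 2.** *Under Assumptions 1 and 2, Chain satisfies, for every comparator sequence,*
$$\text{D-Regret}_T\le2+(1+2JP_T)\Big(\frac{72W_T}{\theta}+\theta H\Big). \tag{3}$$
*With the doubling trick, and without knowing $W_T$ or $P_T$, its regret is*
$$O\Big((1+P_T\log T)\sqrt{(d+\log T)(d+\log T+W_T)}\Big).$$

**Remark 1** (design of the correction). A layer's error depends on which children carry weight in the current round. Those children change over time, so $W_T$ does not directly control the sum of these errors. The correction transfers the error to the single leaf that approximates the comparator. That leaf rarely moves at coarse resolutions, and its increments $\Delta_{t,j}$ are small at fine resolutions.

### 4.3 One-Gradient Feedback: Sword++

Smoothness gives a bound that does not depend on the dimension.

**Theorem 3.** *Under Assumptions 1–3, let $W\ge\max\{1,W_T\}$. Sword++ satisfies, for every comparator sequence,*
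$$\text{D-Regret}_T\le O\Big(\sqrt{(\iota+P_T)\big(\iota+W+Q(W,P_T)\big)}\Big).$$
*If $W$ and a bound $P\in[P_T,T]$ are known, optimistic gradient descent has regret $O\big(\sqrt{(1+P)(W+Q(W,P))}\big)$.*

## 5 Lower Bounds, Implication, and Significance

### 5.1 Lower Bounds

Both lower bounds hold on the Euclidean ball of diameter $1$, against an oblivious adversary.

**Theorem 4.** *Let $d\ge2$, $W\ge1$, $P\ge1$ and $T\ge16WP(P+\sqrt d)^3$. Then, for an absolute constant $c>0$,*
$$\mathcal R_d(T,W,P)\ge c\,d^{1/4}P\sqrt W .$$

**Theorem 5.** *For every $\gamma\in(0,1)$ there is $c_\gamma>0$ such that, for all $1\le W\le T$ and $0\le P\le T^{1-\gamma}$,*
$$\mathcal R_\infty(T,W,P)\ge c_\gamma\sqrt{(1+P)\min\{T,\,W+Q(W,P)\}} .$$

**Remark 2** (why dimension matters). A well of width $a$ lets the comparator gain about $a\sqrt W$, and a path of length $P$ can visit about $P/a$ wells. On the line, a long path must revisit wells whose budget is already spent. In the plane it need not, and the total gain is $P\sqrt W$.

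In high dimension, a cube of side $a$ with $a^{-2}$ coordinates has diameter one. Yet a move of length $O(a)$ makes it disjoint from its previous position. So a single displacement of constant length can profit from the noise of many wells. For $W=P=1$, taking $a\approx T^{-1/3}$ gives regret $T^{1/6}$.

### 5.2 Implication: The Minimax Rates

**Theorem 6.** *Let $1\le W\le T$ and $0\le P\le T$.*

*(a) $\mathcal R_1=\Theta(\sqrt{W(1+P)})$.*

*(b) If $d\ge2$ and $T\ge16WP(P+\sqrt d)^3$, then $c(1+P)\sqrt W\le\mathcal R_d\le C_d(1+P)\sqrt W\log^2T$.*

*(c) If $P\le T^{1-\gamma}$, then $\mathcal R_\infty=\Theta_\gamma\big(\sqrt{(1+P)\min\{T,\,W+Q(W,P)\}}\big)$.*

In particular, no algorithm satisfies (1) with $W_T$ in place of $V_T$, even in the plane. For $W=P$ and $T$ of order $P^5$, that bound would be $O(P)$, whereas the minimax regret is $\Omega(P^{3/2})$.

### 5.3 Significance of Pointwise Bounds

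**Instance 1** (drifting Huber loss). Let $\mathcal X=[0,1]$, $r=T^{-1/3}$ and $y_t=t/T+(-1)^tr$. Let $f_t$ be the Huber loss with target $y_t$ and threshold $r$, so that $f_t'(x)$ is $x-y_t$ clipped to $[-r,r]$. Take $u_t=t/T$, so that $P_T<1$.

Along this comparator, the derivative alternates between $r$ and $-r$. The quantities $V_T$, $V_T(u_{1:T})$ and $\sum_tf_t(u_t)$ are all $\Theta(Tr^2)=\Theta(T^{1/3})$. The gradient-variation and small-loss bounds of the works in Section 2.2 are therefore of order $T^{1/6}$.

For $t\ge2$, however, $\delta_t'(x)=0$ unless $|x-t/T|<3r$. This leaves at most $7rT$ rounds for each $x$, so $W_T\le r^2+7rT\cdot4r^2\le29$. Theorem 1 gives regret $O(\log\log T)$. If these losses act on one coordinate in any fixed dimension, Theorem 2 gives $O(\log^2T)$.

**Instance 2** (absolute loss). Let $f_t(x)=|x-y_t|$ with $y_t\in[0,1]$, and let $P_T^*=\sum_{t\ge2}|y_t-y_{t-1}|$. If the target moves in every round, however slightly, then $V_T=\Theta(T)$. In contrast, $\overline W_T=1+4P_T^*$. Theorem 1 gives regret $O\big(\sqrt{(\iota+P_T)(\iota+P_T^*)}\big)$, so the path length of the targets takes the place of the horizon.

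## 6 Proofs

### 6.1 Proof of Theorem 1

Let $q_i(z)=\min\{1,\max\{0,Tz-i+1\}\}$. Each $q_i$ is nondecreasing, and $\frac1T\sum_iq_i(z)=z$ on $[0,1]$. The function
$$\hat f_t(z)=f_t(0)+\frac1T\sum_ig_{t,i}\,q_i(z)$$
is the piecewise linear interpolant of $f_t$. Convexity and the Lipschitz bound give $f_t\le\hat f_t\le f_t+1/T$.

By convexity, $g_{t,1}\le\dots\le g_{t,T}$. Among vectors $p\in[0,1]^T$ with mean $z$, the sum $\sum_ig_{t,i}p_i$ is therefore minimized by filling the cells from the left, that is, by $p_i=q_i(z)$. Applying this with $z=x_t$ and summing over rounds gives
$$\text{D-Regret}_T\le1+\frac1T\sum_i\sum_tg_{t,i}\big(p_{t,i}-q_i(u_t)\big). \tag{4}$$

The inner sum is the regret of learner $i$ against the sequence $q_i(u_t)$. Let $P^{(i)}$ be the path length of that sequence, and let $A^{(i)}=\sum_t(g_{t,i}-g_{t-1,i})^2$. Monotonicity of the $q_i$ gives $\frac1T\sum_iP^{(i)}=P_T$. Since $g_{t,i}-g_{t-1,i}$ is the average of $\delta_t'$ over cell $i$, Jensen's inequality gives $\frac1T\sum_iA^{(i)}\le\overline W_T$.

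Substituting Lemma 1(a) into (4) proves the second claim. For the first, substitute Lemma 1(b), note that $1+P^{(i)}\le T=\bar\eta$, and apply Cauchy–Schwarz:
$$\frac1T\sum_i\sqrt{(\iota+P^{(i)})A^{(i)}}\le\sqrt{(\iota+P_T)\overline W_T}.\qquad\blacksquare$$

### 6.2 Proof of Theorem 2

By induction from the leaves, each $\Phi_w$ is concave, nondecreasing, and depends only on the leaves below $w$. Adding a constant to those leaves adds the same constant to $\Phi_w$. Also $\Phi(0)=0$, and the chain rule gives $\nabla\Phi(\Lambda)=p^\Lambda$.

The next lemma says that the corrections pay for the errors of all layers.

**Lemma 2.** *For every $\Lambda$ and every $t$,*
$$\Phi(\Lambda+\ell_t-m_t+c_t)\ge\Phi(\Lambda)+\langle p^\Lambda,\ell_t-m_t\rangle .$$

**Proof.** Drop the index $t$ from $\Delta_{t,i}$. Define the leaf vectors
$$Y_j=\sum_{i>j}\Delta_i,\qquad C_j=\sum_{i>j}\frac{2\Delta_i^2}{\tau_i}.$$
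For a node $w$ of depth $j$, let $\mu_w$ be the mean of $Y_j$ under $p^\Lambda$, conditional on passing through $w$. We claim that
$$\Phi_w(\Lambda+Y_j+C_j)-\Phi_w(\Lambda)\ge\mu_w+\frac{\mu_w^2}{\tau_{j+1}}. \tag{5}$$

At a leaf, both sides vanish. Now let $w$ have depth $j-1$, and assume (5) for its children $w'$. The value $\Delta_j$ is constant below each child, and $\tau_{j+1}=\tau_j/2$. With $Z(w')=(\Delta_j+\mu_{w'})/\tau_j$, we obtain
$$\Phi_{w'}(\Lambda+Y_{j-1}+C_{j-1})-\Phi_{w'}(\Lambda)\ge\Delta_j+\mu_{w'}+\frac{2\Delta_j^2+2\mu_{w'}^2}{\tau_j}\ge\tau_j(Z+Z^2).$$

Since $\delta_t$ is $2$-Lipschitz on $\mathcal X$, we have $|\Delta_i|\le12r_i$, and so $|Z|\le24/\theta\le1/5$. The second derivative of $e^{-z-z^2}$ has the sign of $(1+2z)^2-2$, so this function is concave on $[-1/5,1/5]$. Taking expectations over $w'\sim p^\Lambda(\cdot\mid w)$ and using Jensen's inequality,
$$\Phi_w(\Lambda+Y_{j-1}+C_{j-1})-\Phi_w(\Lambda)\ge-\tau_j\ln\mathbb E\,e^{-Z-Z^2}\ge\tau_j\big(\mathbb EZ+(\mathbb EZ)^2\big).$$
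As $\tau_j\mathbb EZ=\mu_w$, this proves (5) for $w$.

At the root, the correction vector in (5) is $c_t$, and $\ell_t-m_t$ equals $Y_0$ plus the constant $\delta_t(z_t^0)$. Dropping the squared term in (5) proves the lemma. $\blacksquare$

**Regret against a leaf.** Concavity gives
$$\Phi(\Lambda_{t-1}+m_t)\ge\Phi(\Lambda_{t-1})+\langle p_t,m_t\rangle .$$
Combining this with Lemma 2 at $\Lambda=\Lambda_{t-1}+m_t$, and then using convexity of $f_t$, gives
$$\Phi(\Lambda_t)-\Phi(\Lambda_{t-1})\ge\langle p_t,\ell_t\rangle\ge f_t(x_t).$$
Sum over $t$. Keeping a single term in each soft minimum shows that, for every leaf $v$ with ancestors $w_0,\dots,w_J=v$,
$$\sum_tf_t(x_t)\le\Phi(\Lambda_T)\le\sum_tf_t(z^J_t)+\sum_tc_t(v)+\sum_{j=1}^J\tau_j\ln\frac1{\pi(w_j\mid w_{j-1})}. \tag{6}$$

**Choice of the leaf.** For each $j$, choose $z^j_1\in\mathcal N_j$ within $r_j$ of $u_1$. Keep $z^j_t=z^j_{t-1}$ as long as $\|u_t-z^j_{t-1}\|\le2r_j$. Otherwise reset $z_t^j$ to a point of $\mathcal N_j$ within $r_j$ of $u_t$.

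Then $\|z^j_t-u_t\|\le2r_j$ and $\|z^j_t-z^{j-1}_t\|\le6r_j$, so these sequences form a leaf. The comparator travels more than $r_j$ between resets, so $z^j$ has at most $1+P_T/r_j$ pieces. We bound the three terms of (6) in turn.

**Approximation.** Assumption 2 gives $\sum_tf_t(z^J_t)\le\sum_tf_t(u_t)+2Tr_J$, and $2Tr_J\le2$.

**Corrections.** For $x,y\in\mathcal X$, Cauchy–Schwarz along the segment from $y$ to $x$ gives
$$\sum_t\big(\delta_t(x)-\delta_t(y)\big)^2\le\|x-y\|^2\int_0^1V_T\big(y+s(x-y)\big)\,ds\le W_T\|x-y\|^2 .$$
The pair $(z^{j-1},z^j)$ has at most $1+2P_T/r_j$ constant pieces. Applying the last display on each piece,
$$\sum_tc_t(v)\le\sum_{j=1}^J\frac2{\theta r_j}\Big(1+\frac{2P_T}{r_j}\Big)36r_j^2W_T\le\frac{72W_T}\theta(1+2JP_T).$$

**Priors.** By comparing volumes, a ball of radius $6r_j$ contains at most $13^d$ points of $\mathcal N_j$. A node therefore has at most $(13^dT)^s$ children with $s$ pieces. The normalizing constant of its prior is at most $\sum_{s\ge1}2^{-s}=1$, so each such child has prior mass at least $e^{-Hs}$. The last term of (6) is thus at most
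$$\sum_{j=1}^J\theta r_jH\Big(1+\frac{P_T}{r_j}\Big)\le\theta H(1+JP_T).$$
Together, these three bounds prove (3).

**Unknown variation.** The same proof bounds the regret on any prefix in terms of that prefix's variation and path length. Start with the guess $\hat W=H$ and use $\theta=120\sqrt{\hat W/H}$. Whenever the observed value $W_t$ exceeds $\hat W$, double $\hat W$ and restart.

One round increases $W_t$ by at most $4\le H$, and a restart adds at most $1$ for the new first round. Each epoch therefore has variation at most $\hat W+5$ and regret $O\big((1+JP_T)\sqrt{H\hat W}\big)$. The guesses grow geometrically and never exceed $\max\{H,2W_T\}$. Summing over epochs proves the second claim. $\blacksquare$

### 6.3 Proof of Theorem 3

Put $u_0=u_1$, $Q=Q(W,P_T)$ and
$$U=\sum_{t=1}^T\|\nabla f_t(u_t)-\nabla f_{t-1}(u_{t-1})\|^2 .$$

**Variation along the comparator.** We show that $U\le18(W+Q)$. This is immediate if $P_T=0$. Otherwise let $r=(WP_T/T)^{1/3}$. Start with $z_1=u_1$. Keep $z_t=z_{t-1}$ unless $\|u_t-z_{t-1}\|>r$, in which case set $z_t=u_t$.

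This sequence stays within $r$ of the comparator and has at most $1+P_T/r$ pieces. By smoothness,
$$\|\nabla f_t(u_t)-\nabla f_{t-1}(u_{t-1})\|\le\|\nabla\delta_t(z_t)\|+2r+\|u_t-u_{t-1}\| .$$
Each piece contributes at most $W$ to $\sum_t\|\nabla\delta_t(z_t)\|^2$. Using $\|u_t-u_{t-1}\|\le1$ and $P_T\le Q$,
$$U\le3W(1+P_T/r)+12Tr^2+3P_T\le3W+18Q .$$

**Cancellation.** This step follows Yan et al. (2024) and Y. Zhao et al. (2026). Let $g_t=\nabla f_t(x_t)$ and define
$$\mathcal D_t=f_t(u_t)-f_t(x_t)-\langle g_t,u_t-x_t\rangle,\qquad\mathcal D=\sum_t\mathcal D_t .$$
Then $\text{D-Regret}_T=\sum_t\langle g_t,x_t-u_t\rangle-\mathcal D$. Convexity and smoothness on $\mathbb R^d$ give $\|g_t-\nabla f_t(u_t)\|^2\le2\mathcal D_t$ (Nesterov, 2018, Theorem 2.1.5). Hence
$$A_T=\sum_t\|g_t-g_{t-1}\|^2\le3U+12\mathcal D\le54(W+Q)+12\mathcal D. \tag{7}$$

With $\Gamma=\iota+P_T$, Lemma 1(b) bounds the regret of Sword++ by
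$$C_0\sqrt{54\Gamma(W+Q)}+9C_0\Gamma+\big(C_0\sqrt{12\Gamma\mathcal D}-\mathcal D\big).$$
The bracket is at most $3C_0^2\Gamma$, and $\Gamma\le\sqrt{\Gamma(\iota+Q)}$. This proves the first claim.

For the second claim, apply Lemma 1(a) with
$$\eta=\frac1{12}\sqrt{\frac{1+P}{W+Q(W,P)}}\le\frac1{12}.$$
The term $12\eta\mathcal D$ coming from (7) is then cancelled by $-\mathcal D$, and the remaining terms give the stated bound. $\blacksquare$

### 6.4 Two Lemmas for the Lower Bounds

In Sections 6.4–6.6, $\mathcal X=\mathbb B(0,1/2)$. We use the fact that a sum of $n$ independent uniform signs has expected absolute value at least $\sqrt{n/2}$ (Szarek, 1976). Every realization of each random instance below obeys both budgets. An average-case lower bound therefore gives a fixed hard instance for each learner.

The first lemma is the block argument of Zhang et al. (2018), rescaled.

**Lemma 3.** *For every $d\ge1$, $\mathcal R_d(T,W,P)\ge\frac18\sqrt{W(1+P)/3}$.*

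**Proof.** Let $f_t(x)=\epsilon\sigma_t\langle e_1,x\rangle$, with independent uniform signs $\sigma_t$ and $\epsilon=\frac12\sqrt{W/T}$. Then $W_T\le W$. Split the rounds into $E=\max\{1,\lfloor P\rfloor\}\ge(1+P)/3$ intervals, each of length at least $T/(2E)$. On each interval, use the better of $\pm e_1/2$ as the comparator. Its path length is at most $E-1\le P$.

The learner's expected loss is zero. The comparator's is at most $-\frac\epsilon2E\sqrt{T/(4E)}=-\sqrt{EW}/8$. $\blacksquare$

The second lemma turns a sequence of wells into a lower bound. Fix $a\in(0,1]$, $\rho\ge1$ and positive integers $K,E,S$ with $K\le d$ and $EK\le S\le T$. For each $t\le S$, fix a center $\omega_t\in\mathbb R^d$ and a convex $\rho$-Lipschitz function $b_t:\mathbb R^d\to\mathbb R$. Given signs $\sigma_t$ and coordinates $\kappa_t\in\{1,\dots,K\}$, put
$$h_t(x)=\max\big\{\sigma_t\langle e_{\kappa_t},x-\omega_t\rangle,\ b_t(x)\big\}.$$
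Call a round $t\in\{2,\dots,S\}$ *visible from $x$* if $h_t$ and $h_{t-1}$ differ somewhere on $\mathbb B(x,a)$.

**Lemma 4.** *Suppose that the following conditions hold.*

*(i) For all $t$, $\|\omega_t\|+a\sqrt K\le1/2$.*

*(ii) For all $t$, $b_t(x)\le-2a$ whenever $\|x-\omega_t\|_\infty\le2a$.*

*(iii) For every choice of signs and coordinates, at most $N$ rounds are visible from any point, and $4a^2(N+1)\le W$.*

*(iv) $\sum_{t=2}^S\|\omega_t-\omega_{t-1}\|+2a\sqrt K(E-1)\le P$.*

*Then $\mathcal R_d(T,W,P)\ge a^2\sqrt{EKS}/(2\rho)$.*

**Proof.** Split the first $S$ rounds into $EK$ consecutive intervals $I_{i,k}$, indexed lexicographically by $i\le E$ and $k\le K$. Give each interval length at least $S/(2EK)$. Put $\kappa_t=k$ on $I_{i,k}$, and draw the signs independently and uniformly. With $\epsilon=a/\rho$, define
$$f_t(x)=\min_{y\in\mathbb R^d}\Big\{\epsilon h_t(y)+\tfrac12\|x-y\|^2\Big\}\quad(t\le S),\qquad f_t\equiv0\quad(t>S).$$

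*Admissibility.* A Moreau envelope is convex and $1$-smooth. Its gradient is $x-y(x)\in\epsilon\,\partial h_t(y(x))$, where $y(x)$ is the minimizer (Beck, 2017, Section 6.7). Since $\epsilon h_t$ is $a$-Lipschitz, we have $\|\nabla f_t\|\le a$ and $y(x)\in\mathbb B(x,a)$.

In particular, $f_t(x)$ and $\nabla f_t(x)$ are determined by the restriction of $h_t$ to $\mathbb B(x,a)$. An invisible round therefore contributes nothing to $V_T(x)$. A visible round contributes at most $4a^2$, and rounds $1$ and $S+1$ contribute at most $a^2$ each. By (iii), $W_T\le W$.

*Comparator.* Choose $s_{i,k}\in\{\pm1\}$ opposite in sign to $\sum_{t\in I_{i,k}}\sigma_t$, breaking ties arbitrarily. For $t\in\bigcup_kI_{i,k}$, put
$$u_t=\omega_t+a\sum_{k=1}^Ks_{i,k}e_k .$$
Keep the comparator fixed after round $S$. It is feasible by (i), and $P_T\le P$ by (iv).

*Regret.* Let $L_t$ denote the affine function in the definition of $h_t$. The envelope of $\epsilon L_t$ is $\epsilon L_t-\epsilon^2/2$, so $f_t\ge\epsilon L_t-\epsilon^2/2$ everywhere. On $\mathbb B(u_t,a)$, condition (ii) gives $b_t\le-2a\le L_t$, so equality holds at $u_t$. Thus
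$$f_t(x_t)-f_t(u_t)\ge\epsilon L_t(x_t)-\epsilon L_t(u_t).$$
Since $x_t$ is independent of $\sigma_t$, we have $\mathbb E\,L_t(x_t)=0$. Therefore
$$\mathbb E[\text{D-Regret}_T]\ge\epsilon a\sum_{i,k}\mathbb E\Big|\sum_{t\in I_{i,k}}\sigma_t\Big|\ge\epsilon a\,EK\sqrt{\frac S{4EK}}=\frac{a^2\sqrt{EKS}}{2\rho}.\qquad\blacksquare$$

### 6.5 Proof of Theorem 4

We apply Lemma 4 with
$$q=\lceil P+\sqrt d\rceil,\qquad a=\frac1{60q},\qquad m=\lfloor Pq\rfloor,\qquad n=\lceil Wq^2\rceil,$$
$$S=mn,\qquad K=d,\qquad E=\lceil m/\sqrt d\rceil,\qquad\rho=2 .$$
Here $m\le q^2$ and $EK\le md\le S\le2WPq^3\le T$.

Place a $q\times q$ grid of spacing $14a$ in the first two coordinates, with one corner at the origin. Traverse it row by row, reversing direction after each row. Let $\omega_t$ visit the first $m$ points of this path and stay $n$ rounds at each. Put
$$b_t(x)=2\|x-\omega_t\|_\infty-6a .$$

Condition (i) holds because $14\sqrt2\,aq+a\sqrt d\le21/60$. Condition (ii) is immediate.

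For (iii), suppose that $\|x-\omega_t\|_\infty\ge7a$. Every $y\in\mathbb B(x,a)$ then satisfies $b_t(y)\ge\|y-\omega_t\|_\infty$, so $h_t=b_t$ on that ball. At most one grid point is at $\ell_\infty$-distance less than $7a$ from $x$. A visible round must therefore be spent at that point or be a round in which the center moves. We may take $N=n+m-1$, and then $4a^2(N+1)\le12a^2Wq^2\le W$.

The left side of (iv) is at most $14am+2am\le16P/60$. Finally, $EK\ge m\sqrt d$ and $m\ge Pq/2$, so Lemma 4 gives
$$\mathcal R_d(T,W,P)\ge\frac{a^2}4\,d^{1/4}m\sqrt n\ge\frac{d^{1/4}P\sqrt W}{28800}.\qquad\blacksquare$$

### 6.6 Proof of Theorem 5

By Lemma 3, it suffices to prove a lower bound of order $\sqrt{(1+P)\min\{T,Q(W,P)\}}$ for $P>0$. Replacing $W$ by $\min\{W,T/P\}\ge1$ leaves this target unchanged, so we may assume that $Q:=Q(W,P)\le T$. If $Q\le W$, Lemma 3 again suffices. We may therefore also assume $Q\ge\max\{1,P\}$.

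**Parameters.** Put $k=\lceil3/(2\gamma)\rceil$ and $\beta=32^{-k-1}$. Choose
$$a=\beta\sqrt{Q/T},\qquad n=\lceil64WT/Q\rceil,\qquad K=\lfloor T/Q\rfloor,$$
$$E=\max\{1,\lfloor P\rfloor\},\qquad S=T,\qquad\rho=\sqrt{k+1}.$$
Then $EK\le T$, $a\sqrt K\le\beta$ and $64\le n\le65WT/Q$. Also $n\ge W^{1/3}(T/P)^{2/3}\ge T^{2\gamma/3}$, so $n^k\ge T$.

**The hierarchy of wells.** Write $x=(x^0,x^1,\dots,x^k)$, where $x^0\in\mathbb R^K$ and $x^i\in\mathbb R^{\lceil T/n^i\rceil}$ for $i\ge1$. The random slopes act on block $0$. Block $i\ge1$ records the time at resolution $n^i$. With $a_i=32^ia$, define
$$\omega_t^0=0,\qquad\omega_t^i=a_i\,e_{\lceil t/n^i\rceil},$$
$$b_{t,i}(x)=\sum_{j=0}^{i-1}\|x^j\|_\infty+\|x^i-\omega_t^i\|_\infty-\frac{a_i}4,\qquad b_t=\max_{1\le i\le k}b_{t,i}.$$
Each $b_{t,i}$ is a sum of at most $k+1$ convex $1$-Lipschitz functions of separate blocks. Hence $b_t$ is convex and $\rho$-Lipschitz.

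**Condition (i).** We have $\|\omega_t\|+a\sqrt K\le2a_k+\beta\le1/16+\beta\le1/2$.

**Condition (ii).** If $\|x-\omega_t\|_\infty\le2a$, then for every $i$,
$$b_{t,i}(x)+2a\le2a(i+2)+\sum_{1\le j<i}a_j-\frac{a_i}4\le a_i\Big(\frac3{16}+\frac1{31}-\frac14\Big)<0 .$$

**Condition (iii).** We first show that each level hides all finer levels away from its center. Suppose that $\|x^i-\omega_t^i\|_\infty\ge a_i/3$. Since $a\le a_i/32$, every $y\in\mathbb B(x,a)$ satisfies
$$b_{t,i}(y)\ge\sum_{j<i}\|y^j\|_\infty+\frac{a_i}{32}.$$
The affine piece of $h_t$ is at most $\|y^0\|_\infty$. For $1\le j<i$, we have $b_{t,j}(y)\le\sum_{l\le j}\|y^l\|_\infty+a_j$ and $a_j\le a_i/32$. So $b_{t,i}$ dominates all these functions, and
$$h_t=\max_{j\ge i}b_{t,j}\quad\text{on }\mathbb B(x,a). \tag{8}$$
The right side depends on $t$ only through $\omega_t^i,\dots,\omega_t^k$.

Now assign to each round $t\ge2$ its *type*, the least $i$ such that $n^i$ does not divide $t-1$. Since $n^k\ge T$, the type lies in $\{1,\dots,k\}$. A round of type $i$ has $\omega_t^j=\omega_{t-1}^j$ for all $j\ge i$. By (8), it is visible from $x$ only if $\|x^i-\omega_t^i\|_\infty<a_i/3$.

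Distinct values of $\omega_t^i$ are at $\ell_\infty$-distance $a_i$. The last inequality therefore confines $t$ to a single window of $n^i$ consecutive rounds. That window contains at most $n$ rounds of type $i$, because each has $n^{i-1}\mid t-1$. We may thus take $N=kn$, and
$$4a^2(N+1)\le8ka^2n\le520k\beta^2W\le W .$$

**Condition (iv).** Block $i$ moves at most $T/n^i$ times, each time by $\sqrt2\,a_i$. Using $n\ge64$ and $Q^{3/2}=WP\sqrt T$,
$$\sum_t\|\omega_t-\omega_{t-1}\|\le\sqrt2\,aT\sum_{i\ge1}\Big(\frac{32}n\Big)^i\le\frac{64\sqrt2\,aT}n\le\frac{\sqrt2\,\beta\,Q^{3/2}}{W\sqrt T}=\sqrt2\,\beta P .$$
Also $2a\sqrt K(E-1)\le2\beta P$. The sum of these two bounds is at most $P$.

**Conclusion.** Since $K\ge T/(2Q)$ and $E\ge(1+P)/3$, Lemma 4 gives
$$\mathcal R_\infty(T,W,P)\ge\frac{\beta^2Q}{2\rho T}\sqrt{\frac{ET^2}{2Q}}\ge\frac{\beta^2}{2\rho}\sqrt{\frac{(1+P)Q}6}.$$
The factor $\beta^2/\rho$ depends only on $\gamma$. $\blacksquare$

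### 6.7 Proof of Theorem 6

For (a), combine Lemma 3 with the second bound of Theorem 1 at $\eta=\sqrt{(1+P)/W}$. An interval of length $D<1$ can be rescaled to $[0,1]$. This multiplies the variation by $D^2$ and the path length by $1/D$, so the tuned bound does not increase.

For (b), the upper bound is Theorem 2. The lower bound is Theorem 4 when $P\ge1$ and Lemma 3 when $P<1$.

For (c), the lower bound is Theorem 5. The upper bound is the better of the second claim of Theorem 3 and the bound $O(\sqrt{T(1+P)})$. The latter follows from Lemma 1(a) with $A_T\le4T$. $\blacksquare$

## 7 Conclusion

We studied the price of moving the supremum outside the sum in gradient-variation dynamic regret. On the line there is no price. In any fixed higher dimension, the dependence on the path length becomes linear for long horizons. In unrestricted dimension, the effective variation grows from $W$ to $W+(WP)^{2/3}T^{1/3}$, and Sword++ attains the resulting rate with one gradient per round.

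Several questions remain open. In fixed dimension, our bounds differ by logarithmic factors and do not settle short horizons. For large $W$, they place the dimension factor between $d^{1/4}$ and $d^{1/2}$. Slice and Chain both use multi-gradient feedback, and Chain as stated takes exponential time. We do not know whether an efficient one-gradient algorithm attains the low-dimensional rates.
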